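\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\title{Interpolation and rigidity on mean manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent space of a Gaussian process latent variable model carries two deterministic geometries, the expected metric and the expected length. They are meant to supply unique interpolants and to remove the dependence on latent coordinates. We determine how far they do so for the radial basis function kernel in latent dimension at least two. Shortest curves of the expected metric are unique only when that metric is constant. For the expected length, uniqueness fails for every data set. Moreover, in the expected metric, every isometry between open pieces of two models is a similarity of the latent coordinates. For centered data and latent points in general position, an arbitrarily small piece of the mean manifold determines the whole training set up to an orthogonal map.
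\end{abstract}

\section{Introduction}
\emph{Latent variable models} describe data in $\RR^m$ by a few coordinates, but these coordinates can be changed by a diffeomorphism at no cost to the fit. A common response is to measure in the latent space with the metric pulled back from $\RR^m$ \cite{Tosi,Oddity}. If the decoder is a stochastic process, this metric is random. Eklund and Hauberg \cite{EH} compare two deterministic substitutes: the \emph{expected metric}, which turns the latent space into the \emph{mean manifold}, and the \emph{expected length}. They show that the two differ by a relative error of order $1/m$.

The purpose of the construction is a representation with unique interpolants and with distances that do not depend on coordinates \cite{Bayes,EH}. This raises two questions that approximation bounds do not address.
\begin{itemize}
\item \textbf{Interpolation:} for which training sets are any two points joined by exactly one shortest curve?
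\item \textbf{Distances:} once the coordinates have been discarded, how much of the model do the distances remember?
\end{itemize}
We answer both for the model used in the experiment of \cite{EH}, the Gaussian process latent variable model (GPLVM) \cite{Lawrence} with radial basis function (RBF) kernel.

\textbf{Rigidity theorems} going back to Hopf \cite{Hopf} bear on the first question. A Riemannian metric on $\RR^d$ without conjugate points is flat if it is Euclidean outside a compact set \cite{GG,Croke}. Guillarmou, Mazzucchelli and Tzou \cite{GMT} extended this to asymptotically Euclidean metrics. Their theorem shows that a mean manifold with unique interpolants is flat, but not which mean manifolds are flat. Nor does it cover the expected length. This is a Finsler metric \cite{Pouplin}, and Finsler metrics are much less rigid \cite{Arcostanzo}.

\textbf{Identifiability results} bear on the second question. Syrota et al.\ \cite{Syrota} show that equivalent parametrizations of a model with injective decoder have isometric latent spaces. We ask for a converse. Barzilai et al.\ \cite{Barzilai} recover the training inputs of a kernel predictor from its values at known query points. In our setting, neither the values of the decoder nor the coordinates of any point are given.

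\textbf{In this paper}, we prove the following for latent dimension $d\ge2$. The expected metric has unique interpolants only if it equals the constant expected metric of the prior, and the expected length never has them (Theorem~\ref{thm:unique}). Every isometry between connected open subsets of two mean manifolds is a similarity of the latent spaces (Theorem~\ref{thm:rigid}). Neither result needs a genericity assumption. If the data are centered and pairs of latent points have distinct midpoints, then any open piece of the mean manifold determines the number of observations, the latent points, the signal and noise variances, and the data up to an orthogonal map (Theorem~\ref{thm:data}). Finitely many curvature invariants at a single point already suffice (Corollary~\ref{cor:jet}).

Sec.~\ref{sec:model} describes the two geometries. Sec.~\ref{sec:sums} studies the line integrals of the Gaussian sums that appear in them. These are applied to interpolation in Sec.~\ref{sec:unique} and to isometries in Sec.~\ref{sec:rigid}.

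\section{Gaussian process latent variable models}\label{sec:model}
Throughout, $d\ge2$. A \emph{model} consists of distinct latent points $x_1,\dots,x_N\in\RR^d$ with $N\ge1$, a data matrix $Y\in\RR^{m\times N}$ with $m\geq 1$, a noise variance $\sigma_1^2\ge0$ and a kernel
\[
K(p,q)=\sigma_0^2e^{-|p-q|^2/(2l^2)},\qquad \sigma_0,l>0.
\]
Put $k(z)=(K(x_i,z))_{i=1}^N$ and $R=(K(x_i,x_j))_{i,j}+\sigma_1^2\Id$. The posterior $f:\RR^d\to\RR^m$ has mean $\mu=YR^{-1}k$. The rows of its Jacobian $J_f$ are independent Gaussian vectors with covariance $\sigma_0^2l^{-2}\Id-J_k^TR^{-1}J_k$, see \cite{RW,Tosi}. This matrix is positive definite. Indeed, $K$ has a positive spectral density, so under the prior the values at the $x_i$ and the gradient at $z$ are jointly nondegenerate.

We always dilate the latent space so that $l^2=m\sigma_0^2$, and we write $\kappa=l^{-2}$. A Euclidean motion between two normalized latent spaces is a similarity between the original ones.

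\textbf{The expected metric.} Define
\[
a=J_\mu^TJ_\mu,\qquad b=mJ_k^TR^{-1}J_k,\qquad S=\Id-b.
\]
We also view symmetric matrices as quadratic forms, so that $a(v)=v^Tav$. The expected metric is
\begin{equation}\label{eq:metric}
g=\EE(J_f^TJ_f)=S+a=\Id+h,\qquad h=a-b=J_k^TAJ_k,
\end{equation}
where $A=R^{-1}(Y^TY-mR)R^{-1}$.

\begin{definition}
Given $\kappa>0$, let $G_p(z)=e^{-\kappa|z-p|^2}$ and let $\cG_\kappa$ be the linear span of these functions. Let $\cH_\kappa$ be the space of finite sums
\[
\sum_p\big(c_p\Hess G_p+T_pG_p\big),
\]
with $c_p\in\RR$ and with constant symmetric matrices $T_p$.
\end{definition}

Note that $\Hess G_p=(4\kappa^2(z-p)(z-p)^T-2\kappa\Id)G_p$. Put $p_{ij}=(x_i+x_j)/2$ and $\xi_{ij}=(x_i-x_j)/2$. For a symmetric $N\times N$ matrix $B$, multiplying out the Gaussians gives
\begin{equation}\label{eq:midpoints}
J_k^TBJ_k=\frac1{m^2}\sum_{i,j}B_{ij}\,e^{-\kappa|\xi_{ij}|^2}\Big((z-p_{ij})(z-p_{ij})^T-\xi_{ij}\xi_{ij}^T\Big)G_{p_{ij}}.
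\end{equation}
Hence $a,b,h\in\cH_\kappa$. The space $\cH_\kappa$ is invariant under Euclidean motions. Scaling the coordinates and all lengths by a common factor changes $\kappa$, which lets us take $\kappa=1$ in proofs.

The model has \emph{distinct midpoints} if the points $p_{ij}$ with $i\le j$ are distinct. This holds for almost every choice of latent points.

\textbf{The expected length.} The expected length of a curve $c$ is $\int F(c,\dot c)\,dt$, where $F(z,v)=\EE|J_f(z)v|$. This is a Finsler metric, and the mean of the noncentral chi distribution gives
\begin{equation}\label{eq:finsler}
F=\beta_m\sqrt{S(v)}\;\varphi_m\Big(\frac{a(v)}{S(v)}\Big),\qquad \varphi_m(x)={}_1F_1\Big(-\frac12;\frac m2;-\frac{mx}2\Big),
\end{equation}
with $\beta_m=\sqrt{2/m}\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$, see \cite{Pouplin}. The function $\varphi_m$ is entire and is strictly increasing on $[0,\infty)$. From its series $\varphi_m(x)=1+\frac x2-\frac{m}{8(m+2)}x^2+\cdots$ we get
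\begin{equation}\label{eq:taylor}
\varphi_m(x)^2=1+x+\frac{x^2}{2m+4}+O(x^3).
\end{equation}
As $x\to+\infty$ we have, with positive constants $C_m,C_m'$ \cite[Ch.~13]{DLMF},
\begin{equation}\label{eq:kummer}
\varphi_m(x)\sim C_m\sqrt x,\qquad \varphi_m(-x)\sim-C_m'\,e^{mx/2}x^{-(m+1)/2}.
\end{equation}

Both $g$ and $F$ are comparable to the Euclidean metric. They are therefore complete, and any two points are joined by a shortest curve \cite{BCS}. We say that a metric has \emph{unique interpolants} if this curve is unique up to parametrization for every pair of points.

\section{Gaussian sums and their line integrals}\label{sec:sums}
Far from the latent points, both geometries are small perturbations of Euclidean space, and terms of different order in the perturbation decay at different rates. We separate the orders by integrating along distant lines. Line integrals of tensor fields are the usual linearization of rigidity problems \cite{Sharafutdinov}, and they are used in \cite{GMT} to remove polynomially decaying terms one at a time. Here the linearized problem has a kernel, and most of the work concerns the second and third orders.

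\subsection{Rates of decay}
\begin{definition}
Let $s>0$. A function on a Euclidean space \emph{decays at rate $s$} if it is $O(e^{-r|z|^2})$ for every $r<s$. We write $\cO_s$ for a smooth function or tensor field that decays at rate $s$ together with all its derivatives. For functions of $(z,v)$, the bounds are to be locally uniform in $v\ne0$, and derivatives in $v$ are included.
\end{definition}

Clearly $\cO_r\cO_s=\cO_{r+s}$. We use four more rules on $\RR^d$, in which $u=\cO_r$ is a vector field.
\begin{enumerate}
\item[(R1)] If $Dw=\cO_s$, then $w$ is a constant plus $\cO_s$.
\item[(R2)] If $w=\cO_s$, then $w\circ(\id+u)=w+Dw\,u+\cO_{s+2r}$.
\item[(R3)] Some diffeomorphism of $\RR^d$ equals $\id+u$ outside a ball, and its inverse is $\id-u+\cO_{2r}$.
\item[(R4)] If $e=Du+Du^T$ is $\cO_s$, then $u=\cO_s$.
\end{enumerate}
For (R1), integrate along rays. The limits along different rays agree because large spheres are connected. Rule (R2) is Taylor's formula. For (R3), cut off $u$ on a large ball so that $\|Du\|\le\frac12$ everywhere. For (R4), use the identity $2\partial_i\partial_ju_n=\partial_ie_{jn}+\partial_je_{in}-\partial_ne_{ij}$ and apply (R1) twice.

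\begin{definition}
A \emph{Gaussian sum of weight $s$} on a Euclidean space of positive dimension is a finite sum $\sum_pP_p(y)e^{-s|y-p|^2}$, with distinct \emph{centers} $p$ and polynomial \emph{coefficients} $P_p$.
\end{definition}

\begin{lemma}\label{lem:decay}
If a Gaussian sum of weight $s$ decays at a rate greater than $s$, then all its coefficients vanish.
\end{lemma}
\begin{proof}
Discard the zero coefficients and suppose that some terms remain. Choose a unit vector $\theta$ such that the numbers $p\cdot\theta$ are distinct and no $P_p$ vanishes identically on $\RR\theta$. At $y=\rho\theta$ with $\rho\to\infty$, the term with the largest $p\cdot\theta$ dominates. The modulus of the sum is then at least $e^{-s\rho^2-C\rho}$, a contradiction.
\end{proof}

In particular, a nonzero Gaussian sum determines its weight and its coefficients.

\subsection{Line integrals}
For a function $q(z,v)$, a unit vector $\omega$ and $y\in\omega^\perp$, put
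\[
\cI q(y,\omega)=\int_\RR q(y+t\omega,\omega)\,dt.
\]
For a matrix field $h$ we take $q=v^Th(z)v$. We regard $\cI q$ as a function of $y$, and statements about it are meant for every $\omega$ unless we say otherwise. We write $\partial_t$ for the derivative along $\omega$, and $p^\perp$ for the projection of $p$ onto $\omega^\perp$.

If $q=\cO_s$, then $\cI q$ decays at rate $s$. If $u=\cO_s$, then $\cI(Du+Du^T)=0$, because the integrand is $2\partial_t(u\cdot\omega)$. The transform of a Gaussian sum with centers $p$ is a Gaussian sum of the same weight with centers $p^\perp$. For all but finitely many $\omega$, these projections are distinct.

\begin{lemma}\label{lem:first}
Let $h\in\cH_\kappa$. Then $\cI h$ is a Gaussian sum of weight $\kappa$ with constant coefficients. If it decays at a rate greater than $\kappa$, then $h=2\Hess\psi$ for some $\psi\in\cG_\kappa$, and $\cI h=0$.
\end{lemma}
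\begin{proof}
The Hessians integrate to zero, so
\[
\cI h=\sqrt{\pi/\kappa}\,\sum_p\omega^TT_p\omega\;e^{-\kappa|y-p^\perp|^2}.
\]
Under the decay assumption, Lemma~\ref{lem:decay} gives $\omega^TT_p\omega=0$ for all but finitely many $\omega$. Hence $T_p=0$.
\end{proof}

\begin{example}\label{ex:square}
Nonzero Hessians do occur in models. Let $d=2$ and $\kappa=1$, and take the latent points $(\pm1,0)$ and $(0,\pm1)$. Let $A_{ij}=\varepsilon$ if $x_i=-x_j$, and $A_{ij}=0$ otherwise. For $m\ge4$ and small $|\varepsilon|$, the matrix $mR+RAR$ is of the form $Y^TY$. By Eq.~\ref{eq:midpoints},
\[
h=2\varepsilon e^{-1}m^{-2}(2zz^T-\Id)G_0=\varepsilon e^{-1}m^{-2}\Hess G_0.
\]
To first order, this mean manifold cannot be told apart from the plane.
\end{example}

To treat such cases we need the Lie derivative of a symmetric matrix field $H$ along a vector field $V$,
\[
\cL_VH=(V\cdot\nabla)H+DV^TH+H\,DV.
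\]
For $H=\Hess\chi$ we have $\omega^T(\cL_VH)\omega=V\cdot\partial_t^2\nabla\chi+2\,\partial_tV\cdot\partial_t\nabla\chi$. For decaying $V$ and $\chi$, integration by parts then gives
\begin{equation}\label{eq:parts}
\cI(\cL_V\Hess\chi)=\int_\RR\partial_tV\cdot\partial_t\nabla\chi\;dt.
\end{equation}

\begin{lemma}\label{lem:higher}
Let $\psi\in\cG_1$ be nonzero and put $V=\nabla\psi$.
\begin{enumerate}
\item[(a)] For some $\omega$, the Gaussian sum $\cI(DV^TDV)$ of weight $2$ has a nonconstant coefficient.
\item[(b)] If $H\in\cH_1$ is nonzero, then for some $\omega$ the Gaussian sum $\cI(\cL_VH)$ of weight $2$ is nonzero.
\item[(c)] For some $\omega$, the Gaussian sum $\cI\big(DV^TD(DV\,V)\big)$ of weight $3$ is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the centers of $\psi$ and $H$ by a linear functional that separates them. In each sum, call the nonzero term with the largest center its leading term. The three expressions are multilinear, and the center of a product of terms is the average of their centers. The largest such average comes only from the leading terms. For all but finitely many $\omega$, its projection differs from that of every other center. Since the transform is continuous in $\omega$, it suffices to prove the claims for the leading terms. We may also translate, and multiply $\psi$ by a nonzero constant. Write $z=y+t\omega$.

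For (a) and (c), take $\psi=G_0$. Then $\partial_tV=(4ty+(4t^2-2)\omega)G_0$. The integrand in (a) is
\[
|\partial_tV|^2=\big(16t^2|y|^2+(4t^2-2)^2\big)G_0^2,
\]
so the coefficient of its integral has degree two. Next, $DV\,V=4(1-2|z|^2)z\,G_0^2$. The part of $\partial_t(DV\,V)$ of highest degree in $y$ is $32t|y|^2y\,G_0^2$. The integrand in (c) is $\partial_tV\cdot\partial_t(DV\,V)$, and its part of highest degree is $128t^2|y|^4G_0^3$. This has a nonzero integral.

For (b), put the origin midway between the two leading centers. Thus $\psi=G_p$ and $H=c\Hess G_{-p}+TG_{-p}$ with $(c,T)\ne0$. Let $\alpha=p\cdot\omega$, $\tau=\omega^TT\omega$ and $P=G_pG_{-p}=e^{-2|z|^2-2|p|^2}$. We have
\[
\partial_t\nabla G_{\pm p}=\big(4(t\mp\alpha)(z\mp p)-2\omega\big)G_{\pm p}.
\]
By Eq.~\ref{eq:parts}, the first term of $H$ contributes the integral of
\[
c\,\big(16(|z|^2-|p|^2)(t^2-\alpha^2)-16t^2-16\alpha^2+4\big)P.
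\]
The second term contributes the integral of
\[
\big(4(|z|^2-|p|^2-1)\tau+8(t-\alpha)\,\omega^TT(z-p)\big)P.
\]
The probability density proportional to $e^{-2t^2}$ has second moment $\frac14$ and fourth moment $\frac3{16}$. Hence $\cI(\cL_VH)$ equals $\sqrt{\pi/2}\,e^{-2|y|^2-2|p|^2}$ times
\[
4(|y|^2-|p|^2)(\tau+c-4c\alpha^2)-8\alpha\,\omega^TT(y-p)-\tau+c(3-20\alpha^2).
\]
Suppose that this vanishes for all $\omega$ and all $y\in\omega^\perp$. Taking $\omega\perp p$ gives $\tau+c=0$ and $3c-\tau=0$, so $c=0$. The coefficient of $|y|^2$ now gives $\tau=0$ for every $\omega$. Thus $T=0$, a contradiction.
\end{proof}

\section{Uniqueness of interpolants}\label{sec:unique}

\subsection{Deflection of geodesics}
A geodesic that is deflected on its way past the data admits a shortcut. Unique interpolants therefore force all deflections to vanish. For Riemannian metrics, this idea is part of the first step of \cite{GMT}, which builds on \cite{Croke}. We need a quantitative form that covers Finsler metrics.

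\begin{lemma}\label{lem:deflect}
Let $F$ be a Finsler metric on $\RR^d$ with $F^2=|v|^2+q$ and $q=\cO_s$. If $F$ has unique interpolants, then $\cI q$ decays at rate $2s$.
\end{lemma}
\begin{proof}
We first show that every geodesic is minimizing. Fix $p$. For $z\in\RR^d$, let $w(z)$ be the unique vector for which $t\mapsto\exp_p(tw(z))$, $0\le t\le1$, is a shortest curve to $z$. Since $F(p,w(z))$ is the distance from $p$ to $z$, the map $w$ is locally bounded and proper. Limits of shortest curves are shortest, so $w$ is continuous, and it is clearly injective. Its image is open by invariance of domain and closed by properness. Hence $w$ is onto, as required.

Next, suppose that a geodesic $c$ of speed $\lambda>0$ has nonzero limits $v_\pm=\lim_{t\to\pm\infty}\dot c(t)$. Then $|v_\pm|=\lambda$. The straight segment from $c(-t)$ to $c(t)$ has $F$-length $t|v_++v_-|+o(t)$, and this is at least $2\lambda t$. Therefore $v_+=v_-$.

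Now let $y\in\omega^\perp$ be large, let $\ell(t)=y+t\omega$, and let $c$ be the geodesic with $c(0)=y$ and $\dot c(0)=\omega$. It satisfies the Euler--Lagrange equation
\begin{equation}\label{eq:EL}
\frac{d}{dt}\big(2\dot c+\nabla_vq(c,\dot c)\big)=\nabla_zq(c,\dot c).
\end{equation}
Fix $0<r<s$ and choose $0<\varepsilon<\frac12$ with $r<(1-\varepsilon)^2s$. On an interval around $0$ where $|\dot c-\omega|\le\varepsilon$, the segment from $\ell(t)$ to $c(t)$ stays at distance at least $(1-\varepsilon)|\ell(t)|$ from the origin. There, Eq.~\ref{eq:EL} gives $|\ddot c|\le Ce^{-r(|y|^2+t^2)}$, and so
\[
|\dot c-\omega|\le Ce^{-r|y|^2},\qquad |c-\ell|\le C|t|e^{-r|y|^2}.
\]
For large $|y|$ the first bound is less than $\varepsilon$, so these estimates hold for all $t$. In particular the limits $v_\pm$ exist and are nonzero. Integrating Eq.~\ref{eq:EL} and using the mean value theorem, we find
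\[
0=2(v_+-v_-)=\int_\RR\nabla_zq(c,\dot c)\,dt=\int_\RR\nabla_zq(\ell,\omega)\,dt+O(e^{-2r|y|^2}).
\]
The component of the last integral in $\omega^\perp$ is $\nabla_y\cI q$. Since $\cI q\to0$ at infinity, integration along rays completes the proof.
\end{proof}

\subsection{The expected metric and the expected length}

\begin{theorem}\label{thm:unique}
\leavevmode
\begin{enumerate}
\item[(i)] A Riemannian metric $\Id+h$ with $h\in\cH_\kappa$ has unique interpolants if and only if $h=0$. This applies to the expected metric of every model.
\item[(ii)] For every model, some two points are joined by more than one curve of least expected length.
\end{enumerate}
\end{theorem}
\begin{proof}
The Euclidean metric has unique interpolants. We prove the remaining claims together, with $\kappa=1$. Divide the expected length by $\beta_m$. By Eqs.~\ref{eq:finsler} and \ref{eq:taylor}, the squared norm is then
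\[
|v|^2+h(v)+\gamma\,\frac{a(v)^2}{|v|^2}+\cO_3,\qquad\gamma=\frac1{2m+4}.
\]
In case (i) the same formula holds with the term in $\gamma$ omitted.

Assume that interpolants are unique. By Lemma~\ref{lem:deflect} with $s=1$, the transform $\cI h$ decays at rate $2$. Lemma~\ref{lem:first} gives $h=2DV$, where $V=\nabla\psi$ and $\psi\in\cG_1$. Therefore
\[
|v|^2+h(v)=|v+DVv|^2-|DVv|^2.
\]
Push the metric forward by a diffeomorphism equal to $\id+V$ outside a ball. The resulting metric has unique interpolants, and its squared norm is
\[
|v|^2+\gamma\,\frac{a(v)^2}{|v|^2}-|DVv|^2+\cO_3.
\]
Apply Lemma~\ref{lem:deflect} again, now with $s=2$. It shows that $\gamma\,\cI(a(v)^2)-\cI(DV^TDV)$ decays at rate $3$. This is a Gaussian sum of weight $2$, so Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:balance}
\cI(DV^TDV)=\gamma\,\cI(a(v)^2),
\end{equation}
with right side zero in case (i).

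Along the line $y+t\omega$, the function $a(\omega)$ is a sum of Gaussians $G_p$ multiplied by polynomials in $t$ alone. The right side of Eq.~\ref{eq:balance} therefore has constant coefficients. By Lemma~\ref{lem:higher}(a), $\psi=0$. Hence $h=0$, which proves (i).

In case (ii), Eq.~\ref{eq:balance} now says that $a(\omega)^2$ integrates to zero along every line. Thus $a=0$ and $b=a-h=0$. This is impossible, because $b=mJ_k^TR^{-1}J_k$ and $R$ is positive definite.
\end{proof}

\begin{remark}
With distinct midpoints, Eq.~\ref{eq:midpoints} shows that $h=0$ exactly when $Y^TY=mR$, that is, when the empirical Gram matrix equals its prior expectation. This cannot happen if the data are centered or if $N>m$. For arbitrary latent points, a vertex $x_i$ of their convex hull is the midpoint of no pair other than $(x_i,x_i)$. So $h=0$ forces $A_{ii}=0$, which confines $Y$ to a set of measure zero.
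\end{remark}

\section{Rigidity of the mean manifold}\label{sec:rigid}
We now compare two models, marking the second with primes. An \emph{isometry} is a diffeomorphism that preserves the lengths of curves.

\subsection{Isometries of the expected metric}

\begin{theorem}\label{thm:rigid}
Let $g=\Id+h$ and $g'=\Id+h'$ be Riemannian metrics on $\RR^d$ with $h\in\cH_\kappa$ and $h'\in\cH_{\kappa'}$, for instance the expected metrics of any two models. Every isometry $\Phi$ from a nonempty connected open subset of $(\RR^d,g)$ onto an open subset of $(\RR^d,g')$ is the restriction of a Euclidean motion. This motion carries $h$ to $h'$ on all of $\RR^d$, and $\kappa=\kappa'$ unless $h=h'=0$.
\end{theorem}
\begin{proof}
Both manifolds are real analytic, complete and simply connected. An isometry between connected open subsets of two such manifolds extends to a global isometry \cite[Ch.~VI, \S6]{KN}, and we denote the extension by $\Phi$ too. It suffices to show that $\Phi$ is a motion, since the claim on the weights then follows from Lemma~\ref{lem:decay}. By symmetry and scaling we may assume that $1=\kappa\le\kappa'$.

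\emph{Step 1: behavior at infinity.} Both $D\Phi$ and its inverse are bounded, so $|\Phi(z)|\ge|z|/C-C$. In terms of the Christoffel symbols, with summation over repeated indices,
\begin{equation}\label{eq:christoffel}
\partial_i\partial_j\Phi^n=\Gamma^r_{ij}\,\partial_r\Phi^n-(\Gamma'^{\,n}_{rs}\circ\Phi)\,\partial_i\Phi^r\,\partial_j\Phi^s.
\end{equation}
Both $\Gamma$ and $\Gamma'$ are $\cO_1$. Repeated differentiation of Eq.~\ref{eq:christoffel} gives $D^2\Phi=\cO_\varepsilon$ for some $\varepsilon>0$. By (R1), $\Phi$ is an affine map plus $\cO_\varepsilon$. The affine map is a motion, since both metrics tend to $\Id$. After pulling back $g'$ by this motion we have $\Phi=\id+u$ with $u=\cO_\varepsilon$. Now $\Gamma'\circ\Phi=\cO_1$, so Eq.~\ref{eq:christoffel} and (R1) improve this to $u=\cO_1$. Expanding $g=\Phi^*g'$ by (R2) gives
\begin{equation}\label{eq:expand}
h=Du+Du^T+Du^TDu+h'+\cL_uh'+\cO_{2+\kappa'}.
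\end{equation}

\emph{Step 2: different weights.} Suppose that $\kappa'>1$, and put $\rho=\min(2,\kappa')$. Then $h=Du+Du^T+\cO_\rho$. Lemma~\ref{lem:first} gives $h=2DV$ with $V=\nabla\psi$ and $\psi\in\cG_1$, and (R4) gives $u=V+\cO_\rho$. Applying $\cI$ to Eq.~\ref{eq:expand}, we see that
\[
\cI(DV^TDV)+\cI h'
\]
decays at rate $1+\rho>2$. There are three possibilities.
\begin{itemize}
\item If $\kappa'<2$, then $\cI h'$ decays at rate $2>\kappa'$, so it vanishes.
\item If $\kappa'=2$, then $\cI h'$ has weight $2$ and constant coefficients.
\item If $\kappa'>2$, then $\cI h'$ decays at a rate greater than $2$.
\end{itemize}
In each case, Lemma~\ref{lem:decay} shows that $\cI(DV^TDV)$ has constant coefficients. By Lemma~\ref{lem:higher}(a), $\psi=0$ and so $h=0$. Then $g'$ has unique interpolants, and Theorem~\ref{thm:unique}(i) gives $h'=0$. Hence $\Phi$ is a motion.

\emph{Step 3: equal weights.} From now on $\kappa'=1$. Then $h-h'=Du+Du^T+\cO_2$. As above,
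\[
h-h'=2DV,\qquad V=\nabla\psi,\qquad\psi\in\cG_1,\qquad u=V+\cO_2.
\]
By Eq.~\ref{eq:expand}, $\cI(DV^TDV+\cL_Vh')$ decays at rate $3$, so it vanishes. By Eq.~\ref{eq:parts}, $\cI(DV^TDV)=\cI(\cL_V\Hess\psi)$. Hence
\[
\cI(\cL_VH)=0,\qquad H=h'+\Hess\psi=\tfrac12(h+h').
\]
Lemma~\ref{lem:higher}(b) shows that $\psi=0$ or $H=0$.

\emph{Step 4: the case $H=0$.} We show that $\psi=0$ here as well. Put $W=V/2$. Then $h=2DW=-h'$, so
\[
g=(\Id+DW)^2-(DW)^2,\qquad g'=(\Id-DW)^2-(DW)^2.
\]
Let $\Psi_\pm$ be diffeomorphisms equal to $\id\pm W$ outside a ball. Push $g$ forward by $\Psi_+$ and $g'$ by $\Psi_-$. Outside a ball, the resulting metrics are
\[
g_\pm=\Id-DW_\pm^TDW_\pm,\qquad W_\pm=W\circ\Psi_\pm^{-1}=W\mp DW\,W+\cO_3.
\]
It follows that
\[
g_+(v)-g_-(v)=4\,(DWv)\cdot\big(D(DW\,W)v\big)+\cO_4.
\]
On the other hand, $\Psi_-\circ\Phi\circ\Psi_+^{-1}=\id+\tilde u$ is an isometry from $g_+$ to $g_-$, and $\tilde u=V-2W+\cO_2=\cO_2$. Since $g_--\Id=\cO_2$, this gives
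\[
g_+-g_-=D\tilde u+D\tilde u^T+\cO_4.
\]
Thus $\cI\big(DW^TD(DW\,W)\big)$ decays at rate $4$. It has weight $3$, so it vanishes. Lemma~\ref{lem:higher}(c) gives $\psi=0$.

\emph{Step 5: conclusion.} We now have $h=h'$, so $\Gamma=\Gamma'$. Eq.~\ref{eq:christoffel} then yields
\[
|D^2u|\le Ce^{-|z|^2/2}\big(|u|+|Du|\big).
\]
Let $M(\rho)$ be the supremum of $|u|+|Du|$ over $|z|\ge\rho$. Integrating twice along rays from infinity gives $M(\rho)\le\frac12M(\rho)$ for large $\rho$. So $\Phi$ is the identity outside a ball. An isometry of a connected manifold that fixes an open set pointwise is the identity.
\end{proof}

Step 4 is needed for actual models. It is the step that separates the mean manifolds with parameters $\varepsilon$ and $-\varepsilon$ in Example~\ref{ex:square}.

\subsection{Isometries of the expected length}
The expected metric records only the sum $S+a$. The expected length records the two terms separately.

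\begin{lemma}\label{lem:split}
Let $S,S'$ be positive definite forms and $a,a'$ positive semidefinite forms on $\RR^d$, with $a/S$ nonconstant. If $(m,S,a)$ and $(m',S',a')$ define the same norm by Eq.~\ref{eq:finsler}, then the two triples are equal.
\end{lemma}
\begin{proof}
Every vector lies in a plane on which $a/S$ is nonconstant, so we may take $d=2$. Choose coordinates in which, at $v=(\cos\theta,\sin\theta)$, we have $S=1$ and $a=r_0+r_1\cos2\theta$ with $r_1>0$. Then
\[
\beta_m^2\,\varphi_m(r_0+r_1\cos2\theta)^2=\beta_{m'}^2\,S'\,\varphi_{m'}(a'/S')^2.
\]
The left side is entire in $\theta$. By Eq.~\ref{eq:kummer}, neither $\varphi_m^2$ nor $\varphi_{m'}^2$ is a polynomial.

Suppose that $S'$ is not constant in $\theta$. Then it has a nonreal zero. The form $a'$ must vanish there too, since otherwise the right side would have an essential singularity. Two real binary forms with a common nonreal null direction are proportional. So the right side is a quadratic form in $v$, and it is even in $\theta$. This makes $\varphi_m^2$ affine, a contradiction.

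Hence $S'=\rho S$ for a constant $\rho>0$. By monotonicity, $a/S$ and $a'/S'$ are maximal in the same directions. Thus $a'/S'=r_0'+r_1'\cos2\theta$ with $r_1'>0$, and
\[
\beta_m\,\varphi_m(r_0+r_1x)=\beta_{m'}\sqrt\rho\;\varphi_{m'}(r_0'+r_1'x).
\]
This holds on $[-1,1]$ and therefore for all $x$. Letting $x\to-\infty$ and using Eq.~\ref{eq:kummer} gives $mr_1=m'r_1'$ and $m=m'$. Letting $x\to+\infty$ gives $\rho=1$. Monotonicity then gives $r_0=r_0'$.
\end{proof}

\begin{corollary}\label{cor:finsler}
Let $Y\ne0$, and let $\Phi$ be an isometry for the expected lengths of two models, defined on a nonempty connected open set. Then $\Phi$ is the restriction of a Euclidean motion that carries $a$ to $a'$ and $b$ to $b'$. Moreover $m=m'$ and $\sigma_0=\sigma_0'$.
\end{corollary}
\begin{proof}
Choose a unit vector $\theta$ for which the numbers $x_i\cdot\theta$ are distinct. Along the ray $\RR_+\theta$, a single term of $\mu=YR^{-1}k$ dominates $J_\mu$. Hence $a/\operatorname{tr}a\to\theta\theta^T$, while $S\to\Id$. So $a$ is not everywhere a multiple of $S$, and by analyticity it is not a multiple of $S$ on a dense set. Lemma~\ref{lem:split} and continuity give $m=m'$, $\Phi^*S'=S$ and $\Phi^*a'=a$.

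In particular $\Phi^*g'=g$, so $\Phi$ is a motion by Theorem~\ref{thm:rigid}. The identities for $a$ and $b=\Id-S$ extend to $\RR^d$ by analyticity. Since $b\ne0$, the weights agree, and $\kappa^{-1}=m\sigma_0^2$ gives $\sigma_0=\sigma_0'$.
\end{proof}

\subsection{Recovering the data}
We call the data \emph{centered} if $Y\mathbf 1=0$, where $\mathbf 1=(1,\dots,1)^T$.

\begin{theorem}\label{thm:data}
Consider two models with data in $\RR^m$, both with distinct midpoints. Assume one of the following.
\begin{enumerate}
\item[(i)] Both data sets are centered, and the mean manifolds contain nonempty isometric open sets.
\item[(ii)] $Y\ne0$, and the latent spaces contain nonempty open sets that are isometric for the expected lengths.
\end{enumerate}
Then $N=N'$, $\sigma_0=\sigma_0'$ and $\sigma_1^2=\sigma_1'^2$. After relabeling, $x_i'=\Phi(x_i)$ for a Euclidean motion $\Phi$, and $Y'=QY$ for an orthogonal matrix $Q$.
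\end{theorem}
\begin{proof}
Fix $m$ and $\kappa$. With distinct midpoints, the nonzero coefficients in Eq.~\ref{eq:midpoints} correspond to the pairs $i\le j$ with $B_{ij}\ne0$. Each such term determines $p_{ij}$ and $\xi_{ij}\xi_{ij}^T$, hence the pair $\{x_i,x_j\}=\{p_{ij}\pm\xi_{ij}\}$, and then $B_{ij}$. So if $B$ has no zero column, the field $J_k^TBJ_k$ determines the latent points and $B$, up to relabeling.

In case (i), the matrix $A$ has no zero column. Indeed, if $Ae_i=0$ for a standard basis vector $e_i$, then $Y^TYR^{-1}e_i=me_i$, and the inner product with $\mathbf 1$ gives $0=m$. The same holds for $A'$. In particular $h\ne0$. By Theorem~\ref{thm:rigid}, $\kappa=\kappa'$, so $\sigma_0=\sigma_0'$, and $h=h'$ after a motion. Hence the latent points agree and $A=A'$.

The matrix $A+mR^{-1}=R^{-1}Y^TYR^{-1}$ is positive semidefinite and singular, and so is $A+mR'^{-1}$. If the noise variances differed, $R^{-1}-R'^{-1}$ would be definite, and one of these two matrices would be positive definite. Thus $R=R'$ and $Y^TY=Y'^TY'$, which gives $Y'=QY$.

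In case (ii), Corollary~\ref{cor:finsler} gives $\sigma_0=\sigma_0'$ and, after a motion, $a=a'$ and $b=b'$. The field $b$ determines the latent points and $mR^{-1}$. The field $a$ then determines $R^{-1}Y^TYR^{-1}$, and we conclude as before.
\end{proof}

Motions of the latent space and orthogonal maps of the data leave both geometries unchanged, so the conclusion cannot be improved. The assumption on midpoints cannot simply be dropped either.

\begin{example}
Take nine equally spaced latent points on a line. They have $17$ midpoints, and by Eq.~\ref{eq:midpoints} the fields $J_k^TBJ_k$ span a space of dimension at most $34$. The symmetric $9\times9$ matrices form a space of dimension $45>34+9$. So some $B\ne0$ satisfies $J_k^TBJ_k=0$ and $BR\mathbf 1=0$. If $Y$ is centered of rank $8$ and $\varepsilon\neq 0$ is small, then $Y^TY+\varepsilon RBR$ is the Gram matrix of another centered data set. The two models have the same $a$ and $b$.
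\end{example}

\begin{corollary}\label{cor:jet}
For all $d$ and $N$ there is an integer $n$ with the following property. Take two models with at most $N$ latent points, and one point in each mean manifold. Suppose that a linear isometry of the two tangent spaces matches the curvature tensors and their first $n$ covariant derivatives. Then the mean manifolds differ by a Euclidean motion. For centered data in $\RR^m$ and distinct midpoints, the conclusions of Theorem~\ref{thm:data} hold.
\end{corollary}
\begin{proof}
Translate both points to the origin. By Eq.~\ref{eq:midpoints}, $h$ is a sum of $N(N+1)/2$ terms $(c(z-p)(z-p)^T+T)e^{-\kappa|z|^2+2\kappa p\cdot z}$, some of which may be zero. Its derivatives at the origin are polynomials in $\kappa$ and the parameters $c,p,T$. After clearing powers of $\det g(0)$ and $\det g'(0)$, the matching conditions of each order are polynomial equations in the parameters of both models and the entries of the linear map. By Hilbert's basis theorem, the equations up to some order $n$ imply all the others. For analytic metrics, matching to all orders yields a local isometry \cite[Ch.~VI, \S7]{KN}. Now apply Theorems~\ref{thm:rigid} and \ref{thm:data}.
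\end{proof}

\section{Concluding remarks}
For the RBF kernel, interpolation by shortest curves is unique for all pairs of points only in the case where it reduces to straight lines. Replacing the expected metric by the expected length removes even this case. The distances, on the other hand, lose almost nothing. They determine the latent coordinates up to similarity and, for centered data and distinct midpoints, the training set. Both the dimension and the kernel matter: the mean manifold is isometric to Euclidean space when $d=1$, and also when the kernel is linear \cite{EH}.

The results are qualitative. They do not say how close to the data the ambiguous pairs of points lie, and they give no stability estimate for recovering the data from noisy distances. These questions remain open, as does rigidity for other stationary kernels.

\end{document}
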